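\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}

\begin{document}
\title{Contractive MPC without Terminal Weight: A Short Stability Proof under a Local Cost Condition, and a Counterexample without It}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Chen's contractive model predictive controller (CMPC) has no terminal weight. Its terminal sets are shrinking sublevel sets of the optimal one-step value function (OSVF). His main theorem asserts recursive feasibility and asymptotic stability whenever the OSVF is a control Lyapunov function (CLF). We show that the stability assertion is false for every horizon $N\ge2$, even with smooth dynamics, box constraints and a quadratic cost. We also give a short proof of a corrected theorem, in which the contraction margin is positive definite and at most the CLF decrease. Recursive feasibility for all $N$, and asymptotic stability for $N=1$, hold under the original assumptions. Asymptotic stability for all $N$ holds under one further, local, bound on the cost of the CLF control. This bound is automatic in the linear-quadratic setting of Chen's examples. The proof uses one candidate control sequence and one telescoping inequality.
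\end{abstract}

\section{Introduction}

Let a model predictive controller (MPC) choose its inputs by minimising
\begin{equation}\label{eq:cost}
 J=\sum_{i=0}^{N-1} l(x_{i+1},u_i),
\end{equation}
where $x_i$ and $u_i$ are predicted states and inputs, $l$ is the stage cost and $N$ is the horizon. Repeated minimisation of \eqref{eq:cost} need not stabilise the plant. The usual remedy adds a terminal set and a terminal weight that pays for one further move of a local controller \citep{Mayne}. The weight can also be dispensed with if the horizon is long enough and a controllability condition holds \citep{GP}.

For short horizons, another line of work relies on contraction. \citet{KM} constrain the predicted state to contract, and \citet{Limon} combine a terminal weight with a contracting sequence of terminal sets. \citet{FT} bound the terminal stage cost by its previous value, so that the bound becomes a state of the controller. \citet{Alamir} places a contraction measure in the cost, and uses an additional local assumption to pass from convergence along a subsequence to stability.

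Our subject is the scheme CMPC of \citet{Chen}. Its terminal sets are sublevel sets of the optimal one-step value function (OSVF), and their level is lowered at each step. Theorem~1 of that paper asserts that CMPC is recursively feasible and asymptotically stable if the OSVF is a control Lyapunov function (CLF). The argument given there, which is the only one we know for this theorem, has three parts: two-sided bounds on the optimal cost, a monotonicity lemma, and a case analysis of the update. \citet{CY} carry the approach over to problems with a terminal cost; we make no claim about their results.

The theorem cannot be proved as stated, because its stability assertion is false for every $N\ge2$. Chen's convergence argument applies once the terminal level equals zero, but the level may tend to zero without reaching it. Each further contraction then has a cost, and the CLF property does not make that cost small.

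We therefore prove a corrected theorem. With the size of the contraction made precise, recursive feasibility and the case $N=1$ need no new assumption. For stability with $N\ge2$ we add a local bound on the cost of the CLF control, and our counterexample shows that it cannot simply be deleted. The proof is short because it does not try to make the optimal cost decrease. It charges each increase of that cost to the simultaneous fall of the terminal level. Both branches of the update are handled together, and the optimal cost needs an upper bound only at time zero.

Section~\ref{sec:problem} sets up the problem, and Section~\ref{sec:main} contains the algorithm, the theorem and its proof. Section~\ref{sec:check} discusses how the assumptions are met. The counterexample is in Section~\ref{sec:counter}, and Section~\ref{sec:end} concludes.

\section{The Finite Horizon Problem}\label{sec:problem}

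The plant is
\[
 x^+=f(x,u),\qquad x\in\mathcal X\subseteq\mathbb R^n,\quad u\in\mathcal U\subseteq\mathbb R^d,
\]
with $0\in\mathcal X$ and $0\in\mathcal U$. An input $u\in\mathcal U$ is \emph{admissible} at $x\in\mathcal X$ if $f(x,u)\in\mathcal X$. The cost of this move is
\[
 c(x,u)=l(f(x,u),u).
\]
A \emph{plan} from $x$ is a sequence of $N$ successive admissible moves starting at $x$, and its cost is \eqref{eq:cost}. As in \citet{Chen}, we suppose that every feasible minimisation below has a minimiser, and we assume the following.

\begin{itemize}
\item[A1:] The maps $f$ and $l$ are of class $C^1$ and vanish at $(0,0)$.
\end{itemize}

\begin{defn}
The class $\mathcal K$ consists of the continuous, strictly increasing functions on $[0,\infty)$ that vanish at $0$. Its unbounded members form $\mathcal K_\infty$.
\end{defn}

\begin{defn}
A closed loop is asymptotically stable if $x(k)\to0$ from every feasible initial state, and $\sup_k|x(k)|\to0$ as $x(0)\to0$ in $\mathcal X$. Both properties must hold however ties between minimisers are broken.
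\end{defn}

\section{Stability of CMPC without terminal weight}\label{sec:main}

\subsection{Algorithm and stability guarantee}

The OSVF and its sublevel sets are
\[
 m(x)=\min\{c(x,u): u\text{ admissible at }x\},\qquad
 \Omega(\alpha)=\{x\in\mathcal X: m(x)\le\alpha\}.
\]
The next assumption is Chen's CLF condition, with a name given to the control whose existence it asserts.

\begin{itemize}
\item[A2:] There are $\alpha_0>0$ and $\beta_1,\beta_2,\beta_3\in\mathcal K_\infty$ such that $\beta_1(|x|)\le m(x)\le\beta_2(|x|)$ on $\mathcal X$, and each $x\in\Omega(\alpha_0)$ has an admissible input $\kappa(x)$ with
\begin{equation}\label{eq:clf}
 m\bigl(f(x,\kappa(x))\bigr)\le m(x)-\beta_3(|x|).
\end{equation}
\end{itemize}

We take $\kappa(0)=0$. The definition of $m$ enters the proof only through the bound
\begin{equation}\label{eq:lower}
 c(x,u)\ge\beta_1(|x|)\qquad\text{for $u$ admissible at $x$}.
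\end{equation}
(Chen defines $m$ with the successor state confined to an auxiliary compact set. His proof also uses \eqref{eq:lower} throughout $\mathcal X$.)

\medskip
\noindent\textbf{CMPC}
\begin{description}
\item[Step 1] Fix a \emph{margin} $\rho\in\mathcal K$ with $\rho(|x|)\le\beta_3(|x|)$ on $\Omega(\alpha_0)$. If $x(0)\notin\Omega(\alpha_0)$, put $\alpha(0)=\alpha_0$. Otherwise pick $\alpha(0)$ with
\[
 m(x(0))-\rho(|x(0)|)\le\alpha(0)\le m(x(0)).
\]
Set $k=0$.
\item[Step 2] Among the plans from $x(k)$ that end in $\Omega(\alpha(k))$, find one of least cost. Denote its cost by $J^*(k)$ and its successive states by $x_1^*,\dots,x_N^*$.
\item[Step 3] Apply its first input, so that $x(k+1)=x_1^*$. Let $z(k)$ be whichever of $x_1^*$ and $x_N^*$ has the smaller value of $m$, and put
\begin{equation}\label{eq:update}
 \alpha(k+1)=m(z(k))-\rho(|z(k)|).
\end{equation}
\item[Step 4] Increase $k$ by one and return to Step 2.
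\end{description}

Chen's margin is $\rho(r)=\delta r^2$ with $\delta$ sufficiently small, and Step~1 says how small suffices. If no constant $\delta$ qualifies, one may take $\rho(r)=\min\{\delta r^2,\beta_3(r)\}$, which lets $\delta$ depend on the state as it does in his feasibility argument. Section~\ref{sec:scalar} shows that a constant $\delta$ can fail. The lowering of $\alpha(0)$ for initial states inside $\Omega(\alpha_0)$ comes from the end of his proof. By \eqref{eq:clf} the level \eqref{eq:update} is nonnegative, so no truncation is needed.

For $x\in\Omega(\alpha_0)$, let $T(x)$ be the cost of the plan that applies $\kappa$ for $N$ steps from $x$. Our additional assumption says that, near the origin, one contraction of the level pays for this plan, when levels are measured on a suitable scale $\Gamma$.

\begin{itemize}
\item[A3:] There are $\bar\alpha\in(0,\alpha_0]$ and $\Gamma\in\mathcal K$ such that, for $x\in\Omega(\bar\alpha)$,
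\[
 T(x)\le\Gamma(m(x))-\Gamma\bigl(m(x)-\rho(|x|)\bigr).
\]
\end{itemize}

For example, A3 holds with $\Gamma(a)=La$ if $T(x)\le L\rho(|x|)$ near the origin. It involves neither the optimal plans nor the closed loop, and the controller does not need to know $\Gamma$.

\begin{thm}[Recursive feasibility and asymptotic stability]\label{thm:main}
Let A1 and A2 hold.
\begin{enumerate}
\item If CMPC is feasible at time $0$, then it is feasible at all times, and $\alpha(k)$ decreases to $0$.
\item If $N=1$, or if A3 holds, then CMPC is asymptotically stable.
\end{enumerate}
\end{thm}

\subsection{Proof of feasibility and stability}

The candidate plan below is the classical shifted plan of \citet{Mayne}, written so that it covers both of the candidates used by \citet{Chen}.

\begin{lem}\label{lem:step}
Let A2 hold, and let Step~2 be feasible at time $k$ with $\alpha(k)\le\alpha_0$. Then $m(z(k))\le\alpha(k)$, Step~2 is feasible at time $k+1$, and
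\begin{equation}\label{eq:step}
 J^*(k+1)\le J^*(k)-\beta_1(|x(k)|)+T(z(k)).
\end{equation}
\end{lem}

\begin{proof}
Write $z(k)=x_s^*$ with $s\in\{1,N\}$. Then $m(z(k))\le m(x_N^*)\le\alpha(k)$. From $x(k+1)=x_1^*$, follow the old plan for $s-1$ moves to reach $z(k)$, and apply $\kappa$ for the remaining $N-s+1\ge1$ moves. By \eqref{eq:clf} and \eqref{eq:update}, the first move of $\kappa$ enters $\Omega(\alpha(k+1))$ and the later ones stay there. The new plan is therefore feasible. By \eqref{eq:lower}, its old moves cost at most $J^*(k)-\beta_1(|x(k)|)$ and its new moves at most $T(z(k))$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Item 1.} By induction, Lemma~\ref{lem:step} gives feasibility at all times, together with
\[
 0\le\alpha(k+1)\le\alpha(k)-\rho(|z(k)|).
\]
Hence $\sum_k\rho(|z(k)|)\le\alpha(0)$. Thus $z(k)\to0$ and $\alpha(k+1)\le\beta_2(|z(k)|)\to0$.

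\emph{Item 2.} If $N=1$, then $x(k+1)=z(k)\to0$. If also $x(0)\in\Omega(\alpha_0)$, then $\beta_1(|x(k+1)|)\le\alpha(k)\le\alpha(0)\le\beta_2(|x(0)|)$, which gives stability.

Under A3, put $W(k)=J^*(k)+\Gamma(\alpha(k))\ge0$. Whenever $\alpha(k)\le\bar\alpha$, A3 gives $T(z(k))\le\Gamma(\alpha(k))-\Gamma(\alpha(k+1))$, so \eqref{eq:step} yields
\begin{equation}\label{eq:W}
 W(k+1)\le W(k)-\beta_1(|x(k)|).
\end{equation}
By Item 1 this holds for all large $k$. Therefore $\sum_k\beta_1(|x(k)|)<\infty$, and $x(k)\to0$.

If $\beta_2(|x(0)|)\le\bar\alpha$, then $\alpha(0)\le m(x(0))\le\bar\alpha$, so \eqref{eq:W} holds from time $0$. The plan generated by $\kappa$ is feasible at that time, whence $J^*(0)\le T(x(0))\le\Gamma(m(x(0)))$. Consequently
\[
 \beta_1(|x(k)|)\le W(k)\le W(0)\le2\,\Gamma\bigl(\beta_2(|x(0)|)\bigr)\qquad\text{for all }k,
\]
which gives stability.
\end{proof}

\begin{rem}
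Inequality \eqref{eq:step} gives convergence whenever $\sum_kT(z(k))<\infty$. Descent up to summable errors is a familiar device; see, for instance, \citet[Theorem~3(b)]{Kordabad}. If the level reaches $0$ in finite time, then $z(k)=0$ and $T(z(k))=0$ from that time on. So convergence in the situation that Chen's argument treats follows from A1 and A2 alone.
\end{rem}

\begin{rem}
For $N\ge2$ under A3, one may also keep $\alpha(0)=\alpha_0$ for every initial state. Only the stability estimate changes. For small $x(0)$ we still have $J^*(0)\le\Gamma(m(x(0)))$, and the second move of the optimal plan gives $\beta_1(|x(1)|)\le J^*(0)$. Hence $m(z(0))\le m(x(1))\to0$ as $x(0)\to0$. Then $W(1)\le J^*(0)+\Gamma(m(z(0)))\to0$, and \eqref{eq:W} applies from time $1$.
\end{rem}

\section{Checking the assumptions}\label{sec:check}

\subsection{A sufficient condition for A3}

\begin{prop}\label{prop:A3}
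Let A1 and A2 hold. Suppose that for $x\in\mathcal X$ near the origin
\[
 m(x)\le C|x|^2,\qquad \rho(|x|)\ge\delta|x|^2,\qquad |\kappa(x)|\le C|x|^\nu,
\]
where $0<\delta<C$ and $0<\nu\le1$. Then A3 holds for every $N$.
\end{prop}

\begin{proof}
Since $m(x)\ge\beta_1(|x|)$, we can choose $\bar\alpha\in(0,\alpha_0]$ so that the three bounds hold on the bounded set $\Omega(\bar\alpha)$. On this set $m(x)\ge\rho(|x|)\ge\delta|x|^2$, by \eqref{eq:clf}. By A1, $c$ is Lipschitz on bounded sets and $c(0,0)=0$. So there are constants $L_1,L_2>0$ with
\[
 c(x,\kappa(x))\le L_1|x|^\nu\le L_2\,m(x)^{\nu/2}.
\]
As $m$ does not increase under $\kappa$, we get $T(x)\le NL_2\,m(x)^{\nu/2}$. Also $m(x)-\rho(|x|)\le\lambda m(x)$, where $\lambda=1-\delta/C\in(0,1)$. Thus A3 holds with $\Gamma(a)=NL_2\,a^{\nu/2}/(1-\lambda^{\nu/2})$.
\end{proof}

For a plant $x^+=Ax+Bu$ with quadratic cost and constraints inactive near the origin, Chen verifies A2 by a matrix inequality. In that setting $m(x)=x^TPx$ near the origin, and the inequality amounts to
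\[
 P\succ0,\qquad P-(A+BK)^TP(A+BK)\succ0
\]
for some gain $K$. Proposition~\ref{prop:A3} then applies with $\kappa(x)=Kx$, $\nu=1$ and $\rho(r)=\delta r^2$ for small $\delta$. So Theorem~\ref{thm:main} gives his full conclusion, for every horizon, for these problems. They include both of his examples.

\subsection{A scalar example concerning the margin}\label{sec:scalar}

Take $N=1$, $f(x,u)=x-x^3$, $\mathcal X=[-\frac12,\frac12]$, $\mathcal U=[-1,1]$ and $l(x^+,u)=(x^+)^2+u^2$. Then $m(x)=(x^+)^2$ with $\frac34|x|\le|x^+|\le|x|$, and
\[
 m(x)-m(x^+)=(x^+)^4\bigl(2-(x^+)^2\bigr)\in\bigl[(\tfrac34)^4x^4,\;2x^4\bigr].
\]
So A1 and A2 hold. From $x(0)\neq0$ the state tends to $0$ without reaching it. With a constant $\delta>0$, feasibility at time $k\ge1$ requires
\[
 m(x(k+1))\le\max\{0,\;m(x(k))-\delta x(k)^2\},
\]
and this fails once $2x(k)^2<\delta$. Under A1 and A2 alone, the margin must therefore be adapted to the CLF decrease, as it is in Step~1.

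\section{A planar system on which CMPC does not converge}\label{sec:counter}

In the following system one coordinate can be reduced in two ways: by a large input, or by a detour away from the origin. The large input makes the OSVF a CLF, but the optimiser prefers the detour.

Choose $C^\infty$ functions $b,\varphi,\psi$ on $\mathbb R$ with these properties:
\begin{itemize}
\item $|b(u)|\le|u|$ everywhere, $b(u)=u$ for $|u|\le2$, and $b(u)=0$ for $|u|\ge3$;
\item $\frac12\le\varphi\le1$, $\varphi(u)=1$ for $|u|\le4$, and $\varphi(5)=\frac12$;
\item $\frac14\le\psi\le1$, $\psi(p)=1$ for $|p|\le\frac12$, and $\psi(\pm1)=\frac14$.
\end{itemize}
With $x=(p,y)$, $\mathcal X=[-6,6]^2$ and $\mathcal U=[-5,5]$, let
\begin{equation}\label{eq:example}
 p^+=\tfrac12p+b(u),\qquad y^+=\psi(p)\varphi(u)\,y,\qquad l(x^+,u)=|x^+|^2+u^2 .
\end{equation}
Since $|b|\le3$, every input is admissible at every state. By compactness, $m$ is continuous and all feasible problems have minimisers.

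\begin{prop}\label{prop:counter}
System \eqref{eq:example} satisfies A1 and A2 with $\alpha_0=1/256$ and $\beta_3(r)=3r^2/32$. Let $N\ge2$, and let $\rho$ be any margin allowed in Step~1, such as $\delta r^2$ with $0<\delta\le3/32$. From every $x(0)\in\Omega(\alpha_0)$ with $y(0)\ne0$, CMPC is feasible at all times, but $x(k)$ does not tend to $0$.
\end{prop}

\begin{proof}
\emph{The assumptions.} A1 is clear. We have
\[
 (p/2+b(u))^2+u^2\ge(p/2+b(u))^2+b(u)^2\ge p^2/8
 \qquad\text{and}\qquad |y^+|\ge|y|/8 .
\]
These bounds and the choice $u=0$ give $|x|^2/64\le m(x)\le|x|^2$. In particular $\Omega(\alpha_0)$ is a neighbourhood of the origin contained in $S=[-\frac12,\frac12]^2$.

On $S$, an input with $|u|\le4$ costs at least $p^2/8+y^2$, with equality at $u=-p/4$. Any other input costs more than $16$. So $m(x)=p^2/8+y^2$ on $S$. The input $u=5$ sends $x\in S$ to $x/2$, and lowers $m$ by $\frac34m(x)\ge\frac3{32}|x|^2$. This proves A2. Repeating this input gives a feasible plan at time $0$, and Theorem~\ref{thm:main} gives feasibility thereafter.

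\emph{An optimal plan from $x=(p,y)\in S$ has $|u_0|\le4$.} Suppose that a plan begins with inputs $u_0,u_1$, where $|u_0|>4$. These two moves lead to
\[
 x_2=\bigl(p/4+b(u_1),\ \varphi(u_0)\varphi(u_1)\,y\bigr)
\]
and cost more than $16+|x_2|^2$. We construct two cheaper moves with the same endpoint.

Since $\varphi(u_0)\varphi(u_1)\in[\frac14,1]$, the intermediate value theorem gives a number $q$ with
\[
 \tfrac12\le|q|\le1,\qquad \psi(q)=\varphi(u_0)\varphi(u_1),\qquad q\,b(u_1)\ge0 .
\]
The number $e=q/2-p/4$ has the sign of $q$, and $|e|\le5/8$. Hence $b(u_1)-e$ lies between $b(u_1)$ and $-e$. The interval $b([-3,3])$ contains both of these, so $b(v_1)=b(u_1)-e$ for some $v_1$ with $|v_1|\le3$. Put $v_0=q-p/2$, so that $|v_0|\le5/4$.

The input $v_0$ sends $x$ to $(q,y)$, and $v_1$ sends $(q,y)$ to $x_2$. The cost of these two moves is
\[
 q^2+y^2+v_0^2+v_1^2+|x_2|^2\le1+\tfrac14+\tfrac{25}{16}+9+|x_2|^2<12+|x_2|^2 .
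\]
Replacing $u_0,u_1$ by $v_0,v_1$ thus lowers the cost and, as $N\ge2$, preserves the terminal state. The original plan was not optimal.

\emph{Failure of convergence.} It follows that $y(k+1)=y(k)$ whenever $x(k)\in S$. Moreover $y(k)$ never vanishes, because $|y^+|\ge|y|/8$. If $x(k)$ tended to $0$, it would eventually stay in $S$, and $y(k)$ would eventually be a nonzero constant. This is a contradiction.
\end{proof}

The exchange of moves makes no use of the terminal set. So no other choice of $\delta$, of $\alpha(0)$ or of the update rule can restore convergence in this example.

The example also locates two gaps in the argument of \citet{Chen}. First, no plan reaches the origin from a state with $y\ne0$. The level therefore stays positive forever, and the terminal equality constraint on which his convergence argument relies never takes effect. Second, a plan from $(0,y)\in\Omega(\alpha_0)$ into $\Omega(\alpha)$ with $\alpha<y^2$ must change $y$. It then has $|p_i|>\frac12$ or $|u_i|>4$ at some stage, and costs more than $\frac14$ however small $y$ is. So the $\mathcal K_\infty$ upper bound on the optimal cost in his Lemma~1 fails; the one-step optimal moves used to derive it need not meet the terminal constraint.

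\section{Conclusions}\label{sec:end}

With a margin adapted to the CLF decrease, the CLF property of the OSVF makes CMPC recursively feasible for every horizon and asymptotically stable for $N=1$. For $N\ge2$ it does not imply convergence. Under the local cost condition A3, asymptotic stability holds for every horizon, because $J^*+\Gamma(\alpha)$ decreases once the level is small.

We do not claim that A3 is necessary for each individual system. In particular, we have not settled whether it can be weakened to the requirement that $T(x)\to0$ as $x\to0$, an analogue of the small control property \citep{Sontag}.

\end{document}
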